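\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bV}{\overline{\mathcal{V}}}
\newcommand{\pe}{p_{\mathrm{ext}}}
\newcommand{\ps}{p_{\mathrm{sm}}}

\begin{document}

\title{The Dropout Window: When Random Dropping Stops Over-smoothing in GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random dropping is widely credited with relieving over-smoothing in graph neural networks (GNNs). It has been unclear whether any dropout rate keeps node representations apart at unbounded depth. We settle this for graph convolutions with rescaled node or edge dropping on every infinite vertex-transitive graph, including the local limits of grids and random regular graphs. There are two critical retention probabilities. Below the first, representations vanish. Above the second, they over-smooth. Between them, a positive fraction of the feature variance survives on average over depth. Our main result is that this window is never empty, and that its width is bounded below in terms of the degree alone. The window extends to arbitrarily weak dropout exactly when the graph is recurrent. The proof rests on a new inequality that compares a fractional moment of the number of retained paths with the survival probability at a strictly higher dropout rate. The same inequality establishes the intermediate phase of oriented percolation in every dimension, which Lacoin had obtained for sufficiently spread-out models in dimension at least five.
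\end{abstract}

\section{Introduction}
A graph convolutional network (GCN) builds the representation of a node by repeatedly averaging over neighborhoods~\cite{kipf}. As depth grows, the average involves more and more inputs, and the differences between nodes fade. This is known as over-smoothing~\cite{li,oono}.

A popular remedy is to drop nodes, edges or messages at random~\cite{rong,feng,fang}. Zhou, Liu and Zhao~\cite{flexi} point out that theory gives little guidance on the rate at which to do so. They learn the rates by penalizing a Rademacher bound, and report that the resulting networks keep a higher Dirichlet energy at large depth. This raises a more basic question: is there any rate at which dropping stops over-smoothing? If too little is dropped, the network still averages. If too much is dropped, no path connects the input to the output. It is not evident that anything lies between these two failures.

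We show that something always does. Let $p$ be the retention probability and $D$ the size of a neighborhood. On every infinite vertex-transitive graph there are thresholds with
\[
1/D\le \pe,\qquad \pe+\varepsilon_D\le\ps\le1,
\]
where $\varepsilon_D>0$ depends only on $D$. The network dies for $p<\pe$ and over-smooths for $p>\ps$. In between, at a positive fraction of all depths, a node has a probability bounded away from zero of placing a fixed share of its aggregation weight on a single input.

The difficulty lies in the strict inequality. If distinct computation paths never merged, the number of retained paths would be a branching process, and the two thresholds would coincide. A proof must therefore gain something from merging paths, uniformly in the depth and without knowing the value of either threshold.

Our contributions are the following.
\begin{itemize}
\item We identify the feature variance that a GCN can retain under dropping, and show that it has a sharp threshold in $p$ (Lemma~\ref{lem:var} and Theorem~\ref{thm:threshold}).
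\item We prove that the window is nonempty (Theorem~\ref{thm:main}). The tool is a comparison inequality valid at every depth on every regular graph (Theorem~\ref{thm:compare}). It also yields the intermediate phase of oriented percolation (Corollary~\ref{cor:op}).
\item We locate the window. We have $\ps=1$ if and only if the graph is recurrent, whereas on regular trees both thresholds equal $1/D+O(D^{-2})$.
\end{itemize}

\section{Related Work}
\paragraph{\textbf{Over-smoothing in GNNs}}
Li et al.~\cite{li} related over-smoothing to Laplacian averaging. Oono and Suzuki~\cite{oono} proved exponential collapse for ReLU networks under a spectral condition, and Wu et al.~\cite{wu} treated attention. These works fix a finite graph. We let the graph grow before the depth does.

\paragraph{\textbf{Dropout with GNNs}}
Rong et al.~\cite{rong} argued that removing edges delays smoothing. Zhao et al.~\cite{zhao} modeled renormalized DropEdge as a Markov chain in a random environment. Huang et al.~\cite{huang} proposed dropping edges at the percolation threshold, and left its large-depth theory open. Xuanyuan et al.~\cite{xuanyuan} questioned whether the energy gained by dropping is more than noise. Haghir Chehreghani~\cite{cheh} proved that persistent Gaussian noise keeps the Dirichlet energy positive. Our measure counts only the variation that comes from the features.

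\paragraph{\textbf{Polymers and oriented percolation}}
The normalized number of retained paths is the partition function of a directed polymer. Its decay is linked to localization by Comets, Shiga and Yoshida~\cite{csy}, and by Yoshida~\cite{yoshida} when extinction is possible. Exponential decay at every disorder strength is due to Comets and Vargas on $\mathbb Z$~\cite{cv} and to Lacoin on $\mathbb Z^2$~\cite{lacoin10}. Cosco et al.~\cite{csz} study polymers on general graphs. Junk and Lacoin~\cite{jl} show, for positive bounded weights on $\mathbb Z^d$, that a vanishing partition function vanishes exponentially fast. Their argument uses polynomial volume growth.

The closest work is~\cite{lacoin12}. There Lacoin shows that just above the percolation threshold, the number of open paths is exponentially smaller than its mean, for sufficiently spread-out models in dimension at least five. He predicts the same for the nearest-neighbor model in high dimension and for spread-out models in dimensions three and four. Our proof needs no assumption on dimension, range or volume growth, and we know of no earlier result of that generality. It borrows the idea of a two-parameter differential inequality from Aizenman and Grimmett~\cite{ag}. The new ingredients are a perturbation that lowers fluctuations without changing connectivity, and an estimate that handles path segments which cannot be rerouted.

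\section{Theoretical Analysis}
In this section we define the retained variance, express it through path counting, and prove that it has a threshold.

\subsection{Measuring over-smoothing}
\textbf{Setup.} Let $G$ be infinite, connected, locally finite and vertex-transitive. Let $\mathcal N_u$ be the set of neighbors of $u$, with $u$ itself either always or never included, and let $D=|\mathcal N_u|\ge2$. The graph convolution operator is $P_{u,v}=\mathbf 1\{v\in\mathcal N_u\}/D$. We write $\rho$ for its norm on $\ell^2$. The network is
\begin{equation}\label{eq:gcn}
\mathbf h_u^{(0)}=\mathbf x_u,\qquad
\mathbf h_u^{(l)}=\sigma\Big(\frac1{pD}\sum_{v\in\mathcal N_u}r^{(l)}_{u,v}W^{(l)}\mathbf h_v^{(l-1)}\Big),
\end{equation}
where $\sigma$ is ReLU, leaky ReLU or the identity, and the widths are arbitrary. The masks are Bernoulli$(p)$ and are drawn afresh in each layer. In \emph{node dropping}, $r^{(l)}_{u,v}=r^{(l)}_v$ is independent over $v$. In \emph{edge dropping}, it is independent over ordered pairs $(u,v)$. All results hold for both schemes. The features are i.i.d., independent of the masks, and have total variance $\tau^2<\infty$.

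Fix $u$. A walk $u=v_0,\dots,v_L$ with $v_t\in\mathcal N_{v_{t-1}}$ is \emph{retained} if $r^{(L+1-t)}_{v_{t-1},v_t}=1$ for all $t$. Let $Z_L(v)$ be $(pD)^{-L}$ times the number of retained walks ending at $v$, and let $Z_L=\sum_vZ_L(v)$.

When all features are equal, dropping simply multiplies $\mathbf h_u^{(L)}$ by $Z_L$. This gain is unrelated to the data. We remove it by setting $\widehat{\mathbf h}_u^{(L)}=\mathbf h_u^{(L)}/Z_L$, which changes neither the direction of the output nor the predicted class. Throughout, $0/0=0$.

\begin{definition}[Retained variance]
Put
\[
I_L=\sum_v\big(Z_L(v)/Z_L\big)^2,\qquad \V_L(p)=\E I_L,\qquad \bV_L(p)=\frac1L\sum_{l=0}^{L-1}\V_l(p).
\]
\end{definition}

\begin{lemma}\label{lem:var}
Given the masks, the total variance of $\widehat{\mathbf h}_u^{(L)}$ is at most $\tau^2I_L\prod_l\|W^{(l)}\|_2^2$. Equality holds for identity weights if $\sigma$ is the identity or the features are nonnegative.
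\end{lemma}
\begin{proof}
By induction over the layers, replacing $\mathbf x_v$ by $\mathbf x_v'$ moves $\mathbf h_u^{(L)}$ by at most $Z_L(v)\|\mathbf x_v-\mathbf x_v'\|_2\prod_l\|W^{(l)}\|_2$. The Efron--Stein inequality gives the bound. In the equality cases, $\mathbf h_u^{(L)}=\sum_vZ_L(v)\mathbf x_v$.
\end{proof}

Thus $\V_L$ is the largest fraction of the feature variance that a network with non-expansive weights can retain. Without dropping, $\V_L(1)=P^{2L}_{u,u}\to0$.

The expected Dirichlet energy of the raw outputs cannot play this role. Take identity weights and activation, a node $w$ at distance two from $u$, and a common neighbor $v$. The mask $r^{(L)}_{v,w}$ enters $\mathbf h_v^{(L)}$ but not $\mathbf h_u^{(L)}$. Conditioning on everything else gives
\begin{equation}\label{eq:dirichlet}
\E\|\mathbf h_u^{(L)}-\mathbf h_v^{(L)}\|_2^2\ge\frac{1-p}{pD^2}\,\E\|\mathbf h_w^{(L-1)}\|_2^2\ge\frac{1-p}{pD^2}\,\|\E\mathbf x_u\|_2^2 .
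\end{equation}
This holds at every depth, even when all nodes have the same feature vector.

\subsection{Dropout as path counting}
We treat both schemes through a directed graph $\Gamma$. For node dropping, its arcs are $u\to v$ with $v\in\mathcal N_u$. For edge dropping, its vertices are the pairs $(u,v)$ with $v\in\mathcal N_u$, and its arcs are $(u,v)\to(v,w)$. In both cases:
\begin{itemize}
\item[(A1)] There are no parallel arcs, and all in-degrees and out-degrees equal $D$.
\item[(A2)] From every vertex, two distinct paths of three steps lead to a common endpoint.
\end{itemize}
For (A2), compare the walks $x,y,x,z$ and $x,y',x,z$ in $G$. Paths in $\Gamma$ may repeat vertices.

A \emph{site} is a pair $(t,x)$ of a time and a vertex of $\Gamma$. There is an arc $(t,x)\to(t+1,x')$ whenever $x\to x'$. Each site $y$ is independently \emph{open} ($r_y=1$) with probability $p$, and has weight $\omega_y=r_y/p$. A path is open if all its sites after the first are open. Let $S$ and $S'$ be independent uniform random walks on $\Gamma$ from a site $o$ at time $0$, with law $\mathbf P$ and expectation $\mathbf E$. Numbering the layers from the output gives
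\begin{equation}\label{eq:Z}
Z_n=\mathbf E\,\omega(S),\qquad Z_n(x)=\mathbf E[\omega(S);S_n=x],\qquad \omega(S)=\prod_{t=1}^n\omega_{(t,S_t)}.
\end{equation}
For edge dropping, the endpoints are now pairs. This changes $I_n$ by a factor of at most $D$, which affects none of our conclusions, so we compute $I_n$ in $\Gamma$ from now on.

The sequence $Z_n$ is a mean-one martingale for the filtration $\mathcal F_n$ generated by the sites up to time $n$. By transitivity of $G$, the model has the same law from every starting site. Put
\[
\theta_n(p)=\PP(Z_n>0),\qquad\theta(p)=\lim_n\theta_n(p),\qquad\pe=\inf\{p:\theta(p)>0\}.
\]
Since $\theta_n\le(pD)^n$, we have $\pe\ge1/D$. The graph $G$ contains a doubly infinite path, so the model contains planar oriented site or bond percolation. Their critical values are at most $3/4$~\cite{liggett}, and hence $\pe\le3/4$.

The next lemma is standard. We include the argument of Duminil-Copin and Tassion~\cite{dct} in the form needed here.

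\begin{lemma}\label{lem:sharp}
If $p<\pe$, then $\theta_n(p)$ decays exponentially.
\end{lemma}
\begin{proof}
For a finite set of sites $A\ni o$, let $\phi_p(A)$ be $p$ times the expected number of arcs $y\to z$ such that $z\notin A$ and an open path inside $A$ leads from $o$ to $y$. Suppose $\phi_p(A)<1$, and let $m$ exceed all times in $A$. Splitting a path at its first exit from $A$ gives $\theta_n\le\phi_p(A)\theta_{n-m}$, and we are done.

Otherwise $\phi_{p'}(A)\ge1$ for all $A$ and all $p'\ge p$. Among the sites that the walk can visit by time $n$, let $\mathcal A$ consist of those with no open path to time $n$. The event $\{\mathcal A=A\}$ depends only on the sites outside $A$. If $o\in\mathcal A$, the head of every arc counted above is pivotal for $\{Z_n>0\}$. Russo's formula gives $\theta_n'\ge(1-\theta_n)/D$ on $[p,1)$. So $\theta(p')>0$ for all $p'>p$, contradicting $p<\pe$.
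\end{proof}

\subsection{A threshold for over-smoothing}
\begin{theorem}\label{thm:threshold}
Let $\pe<p<1$ and suppose $\liminf_n\bV_n(p)=0$. Then $\bV_n(p')\to0$ for every $p'\in[p,1]$, and $\E\sqrt{Z_n}$ does not decay exponentially at $p$.
\end{theorem}
\begin{proof}
A single closed site can reduce $Z_n$ by an arbitrarily large factor. Following~\cite{ggm}, we therefore count only paths that can be continued forever. Let $\chi_y$ indicate that an infinite open path starts at $y$, and put
\[
\widehat Z_n=\sum_xZ_n(x)\chi_{(n,x)},\qquad
\ell_n=\frac1n\E\big[\log^-\widehat Z_n;\ \chi_o=1\big],
\]
where $\log^-a=\max(-\log a,0)$. On $\{\chi_o=1\}$ we have $\widehat Z_0=1$ and $\widehat Z_{t+1}\ge\widehat Z_t/D$.

We need a law of large numbers. For a probability vector $\mu$ on the sites at one time, and any $m$,
\begin{equation}\label{eq:lln}
\E\Big|\sum_y\mu_y\chi_y-\theta\Big|\le2(\theta_m-\theta)+C_m\|\mu\|_2 .
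\end{equation}
To see this, replace $\chi_y$ by the indicator of survival for $m$ steps. Each such indicator is independent of all but at most $mD^{2m}$ of the others. So the left side of \eqref{eq:lln} tends to zero uniformly as $\|\mu\|_2\to0$. The same is true with $r_y\chi_y/p$ in place of $\chi_y$.

\emph{Step 1: $\liminf\ell_n=0$.} Condition on $\mathcal F_t$ with $Z_t>0$. Let $\mu=Z_t(\cdot)/Z_t$, and let $\nu$ be its image under one step of the walk. Then $\|\nu\|_2^2\le\|\mu\|_2^2=I_t$ by (A1), and
\[
\widehat Z_t/Z_t=\sum_y\mu_y\chi_y,\qquad \widehat Z_{t+1}/Z_t=\sum_y\nu_yr_y\chi_y/p .
\]
Both are close to $\theta>0$ in probability when $I_t$ is small. The variable $\chi_o\log^-(\widehat Z_{t+1}/\widehat Z_t)$, read as zero when $\chi_o=0$, is at most $\log D$. Hence for every $\eta>0$ there is $\delta>0$ such that its conditional mean is at most $\eta$ whenever $I_t\le\delta$. Summing over $t$ gives
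\[
\ell_n\le\eta+\delta^{-1}(\log D)\,\bV_n ,
\]
which proves Step 1. If $\E\sqrt{Z_n}\le Ce^{-cn}$, then $\PP(Z_n>e^{-cn})\to0$, so $\liminf\ell_n\ge c\theta$. This proves the last assertion of the theorem.

\emph{Step 2: $\ell_n\to0$.} Fix $\eta>0$ and put $\widehat\mu_y=\mu_y\chi_y/\sum_z\mu_z\chi_z$. We claim that, with conditional probability at least $1-\eta$, the vector $\widehat\mu$ is dominated by an $\mathcal F_t$-measurable vector of total mass at most $K$, where $K$ does not depend on $t$ or $\mu$.

Take a large integer $j$. If $\mu$ has at most $j$ nonzero entries, use the indicator of its support. Otherwise, cap $\mu$ at its $j$-th largest entry to obtain $\mu'$. The normalization of $\mu'$ has entries at most $1/j$. By \eqref{eq:lln}, $\sum_y\mu'_y\chi_y\ge\theta\|\mu'\|_1/2$ with probability at least $1-\eta$. Now use the value $1$ on the $j$ largest entries and $2\mu'_y/(\theta\|\mu'\|_1)$ elsewhere. This gives the claim with $K=j+2/\theta$.

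Write $\widehat Z^y_m$ for $\widehat Z_m$ started at $y$. On survival, $\widehat Z_{t+m}/\widehat Z_t=\sum_y\widehat\mu_y\widehat Z_m^y$. Since $\log^-$ is convex,
\[
\E\big[\log^-(\widehat Z_{t+m}/\widehat Z_t);\ \chi_o=1\big]\le Km\ell_m+\eta m\log D .
\]
Summing over blocks of length $m$ gives $\limsup_n\ell_n\le K\ell_m+\eta\log D$. Choose $m$ by Step 1, and then let $\eta\to0$.

\emph{Step 3: $\ell_n(p')\to0$ for $p<p'<1$.} Write $r=r'r''$ with independent masks of parameters $p'$ and $p/p'$. Then $\E[\widehat Z_n^y(p)\mid r']\le\widehat Z^y_n(p')$, so $\widehat Z^y_n(p')\ge\widehat Z^y_n(p)/n$ with probability at least $1-1/n$. By Step 2, $n^{-1}\log^-\widehat Z_n^y(p')\to0$ in probability on $\{\chi_y(p)=1\}$.

Consider the event that some site $y$ with $\chi_y(p)=1$ is reached from $o$ by an $r'$-open path. Given the masks up to time $t$, its probability is at least $\theta(p)$ as long as $Z_t(p')>0$. By L\'evy's zero--one law, it holds almost surely on $\{\chi_o(p')=1\}$. There are countably many sites, so $n^{-1}\log^-\widehat Z_n(p')\to0$ in probability on $\{\chi_o(p')=1\}$. Bounded convergence completes the step.

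\emph{Step 4: $\ell_n\to0$ implies $\bV_n\to0$, at any $p<1$.} Given $\mathcal F_t$ with $Z_t>0$, the ratio $U=Z_{t+1}/Z_t$ lies in $[0,1/p]$ and has mean one. Its variance is $\frac{1-p}{p}\|\nu\|_2^2\ge\frac{1-p}{pD}I_t$. Thus, conditionally,
\[
\E\sqrt U=1-\tfrac12\E(\sqrt U-1)^2\le1-\tfrac p8\operatorname{Var}U\le e^{-cI_t},\qquad c=\frac{1-p}{8D}.
\]
Therefore
\begin{equation}\label{eq:super}
R_n=\sqrt{Z_n}\,\exp\Big(c\sum_{t<n}I_t\Big)
\end{equation}
is a supermartingale. On survival, $c\sum_{t<n}I_t\le R_n+\frac12\log^-\widehat Z_n$, and the right side has expectation at most $1+n\ell_n/2$ on that event. On extinction, $I_t$ is eventually zero. Hence $\bV_n\to0$. The case $p'=1$ was noted after Lemma~\ref{lem:var}.
\end{proof}

\section{The Dropout Window}
In this section we show that the threshold of Theorem~\ref{thm:threshold} lies strictly above $\pe$, and then determine when it equals one.

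\subsection{Main result}
Define $\ps=\inf\{p\in(\pe,1]:\liminf_L\bV_L(p)=0\}$.

\begin{theorem}\label{thm:main}
There is $\varepsilon_D>0$, depending only on $D$, such that $\ps\ge\pe+\varepsilon_D$. Moreover:
\begin{enumerate}
\item[(a)] If $p<\pe$, then $\PP(\mathbf h_u^{(L)}\ne0)$ and $\V_L(p)$ decay exponentially in $L$.
\item[(b)] If $\pe<p<\ps$, then $\liminf_L\bV_L(p)>0$.
\item[(c)] If $p>\ps$, then $\bV_L(p)\to0$.
\item[(d)] We have $\ps=1$ if and only if the random walk on $G$ is recurrent. If $\rho<1$, then $\ps\le1/(D(1-\rho^2))$.
\end{enumerate}
\end{theorem}

The strict inequality comes from the next theorem. It needs no transitivity, and $\Gamma$ may be finite.

\begin{theorem}\label{thm:compare}
For every $D\ge2$ there is $\varepsilon_D\in(0,1/20]$ with the following property. For every $\Gamma$ satisfying (A1) and (A2), every starting site, every $n\ge1$ and every $p\in[1/D,4/5]$,
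\begin{equation}\label{eq:compare}
\E_p\sqrt{Z_n}\le e\cdot\theta_n(p-\varepsilon_D)^{1/3}.
\end{equation}
\end{theorem}

\subsection{The comparison inequality}
We will perturb the weights of open sites so that $Z_n$ fluctuates less, and show that this pays for a fixed decrease of $p$. The proof uses four lemmas. In this subsection $n$ is fixed. The constants $c,C>0$, and the word ``bounded'', refer to bounds that depend only on $D$.

Call a path \emph{rigid} if no other path of the same length has the same endpoints. Subpaths of rigid paths are rigid. Let $M$ be the number of times $t\in[1,n]$ with $S_t=S'_t$. Given $k$, let $M_{\mathrm f}$ count those meeting times $t\le n-k$ for which $(S_t,\dots,S_{t+k})$ is not rigid.

\begin{lemma}\label{lem:meet}
There are $k\ge3$ and $H>0$, depending only on $D$, such that with $\kappa=1/k$ and $\beta=De^\kappa$,
\[
\mathbf E\big[\beta^Me^{-HM_{\mathrm f}}\big]\le\beta^k .
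\]
\end{lemma}
\begin{proof}
Choose a multiple $k$ of three with $e^2D(k+1)(1-D^{-3})^{k/3}\le1/2$. Then choose $H$ with $\beta^{k+1}e^{-H}\le1/2$.

Start an interval $[t,t+k]$ at the first meeting time $t\ge1$. Start another at the first meeting after that interval, and continue as long as $t\le n-k$. To each interval assign $\beta$ raised to the number of meetings in it, multiplied by $e^{-H}$ if $S$ is not rigid on it. At most $k$ meetings are left uncovered. It therefore suffices to show that each factor has conditional mean at most one, given the walks up to time $t$.

The non-rigid case contributes at most $\beta^{k+1}e^{-H}\le1/2$. By (A2), $S$ is rigid on the interval with probability at most $(1-D^{-3})^{k/3}$. Suppose it is, and let the last meeting in the interval be at $t+j$. Rigidity forces $S'=S$ on $[t,t+j]$, which has probability $D^{-j}$ given $S$. So this case contributes at most
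\[
(1-D^{-3})^{k/3}\sum_{j=0}^k\beta^{j+1}D^{-j}\le\frac12. \qedhere
\]
\end{proof}

\textbf{The perturbed weights.} Put $s_0=\kappa/4$ and $p_0=e^{-\kappa/4}/D$. We work with $(p,s)\in[p_0,4/5]\times[0,s_0]$.

A \emph{bubble} $b$ is an ordered pair $(\gamma_b,\gamma_b')$ of distinct paths of sites with the following properties. They have at most $k$ steps, lie in the time range $[1,n]$, and share their first and last sites. Their interiors are disjoint, and no arc joins one interior to the other.

Every non-rigid path of at most $k$ steps in this time range contains $\gamma_b$ for some bubble $b$. Indeed, take a shortest non-rigid subpath and any alternative to it. A common interior site, or an arc between the interiors, would give a shorter non-rigid subpath.

Let $z_b$ and $z_b'$ be the first interior sites of $\gamma_b$ and $\gamma'_b$. The \emph{support} $B_b$ consists of both interiors and all their in-neighbors and out-neighbors. Call $b$ \emph{sealed} if each site of $B_b\setminus\{z_b\}$ is open exactly when it lies on $\gamma_b\cup\gamma'_b$. In that case, an open path from $o$ to time $n$ that meets one of the two interiors must follow that whole branch. This remains true when $z_b$ is declared open.

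Flag each bubble independently with probability $1/2$. Call $b$ \emph{selected} if it is flagged and no other flagged bubble has a support meeting $B_b$. Selected bubbles have disjoint supports. For each bubble that is selected and sealed, change the weight of the open site $z'_b$ to
\begin{equation}\label{eq:perturb}
\omega_{z'_b}=\frac1p-s\Big(\frac{r_{z_b}}p-1\Big).
\end{equation}
All other weights remain $r_y/p$. Thus one branch partly offsets the fluctuation of the other. Closed sites still have weight zero, and open sites have weights in $[1,2/p]$.

Define $Z=Z_n$ by \eqref{eq:Z} with these weights. Let $Z[y]$ and $Z[\gamma]$ be the contributions of the paths that contain the site $y$ or the segment $\gamma$. Expectations now include the flags. Put
\[
F=\E\sqrt Z,\qquad g=-\log F,\qquad
J=\frac1F\sum_y\E\frac{Z[y]^2}{Z^{3/2}},\qquad
J'=\frac1F\sum_b\E\frac{Z[\gamma_b]^2}{Z^{3/2}},
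\]
where $y$ runs over the sites at times $1,\dots,n$. The variable $Z$ depends on finitely many states and flags, and whether it vanishes is decided by the states alone. Hence $F$ is positive and smooth in $(p,s)$.

Given the flags, divide the sites into \emph{blocks}: the supports of the selected bubbles, and the remaining single sites. The weights in different blocks are independent.

\begin{lemma}\label{lem:mom}
Given the flags, the product of the weights along a fixed path within any block has mean one. In particular, $\E Z=1$ and $g\ge0$. For fixed $S$ and $S'$,
\[
\E[\omega(S)\omega(S')]\le\big((1+s^2)/p\big)^M\le(\beta e^{-\kappa/2})^M .
\]
\end{lemma}
\begin{proof}
Condition on the flags and on all states except the $r_{z_b}$ of the selected bubbles. This decides which of them are sealed. A path contains at most one of $z_b,z'_b$, since they lie at the same time. For a selected and sealed bubble,
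\[
\E\omega_{z'_b}=p^{-1},\qquad \E[\omega_{z_b}\omega_{z'_b}]\le p^{-1},\qquad \E\omega_{z'_b}^2\le(1+s^2)p^{-2}.
\]
So first moments are as for $s=0$, and the second moment gains at most a factor $1+s^2$ per meeting. For $s=0$, the moments are $1$ and $p^{-M}$. The last inequality follows from the choice of $s_0$ and $p_0$.
\end{proof}

The next lemma says that the overlap $J$ cannot be carried by rigid segments alone.

\begin{lemma}\label{lem:overlap}
$J\le C(J'+g+1)$.
\end{lemma}
\begin{proof}
Define a probability law on the weights and the two walks by
\[
\widehat\E[X]=F^{-1}\,\E\,\mathbf E\big[X\,\omega(S)\omega(S')Z^{-3/2};\ Z>0\big].
\]
Then $\widehat\E M=J$. Lemmas~\ref{lem:meet} and~\ref{lem:mom} give the first of the bounds
\[
\widehat\E\big[e^{\kappa M/2-HM_{\mathrm f}}Z^{3/2}\big]\le\beta^k/F,\qquad
\widehat\E\big[Z^{-1/2}\big]\le1/F ,
\]
and the second follows from the definition. Take logarithms and apply Jensen's inequality to both. Adding three times the second to the first cancels $\widehat\E\log Z$ and leaves
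\begin{equation}\label{eq:jensen}
\tfrac\kappa2J\le H\,\widehat\E M_{\mathrm f}+k\log\beta+4g .
\end{equation}
Write $y\sim b$ if some path of $k$ steps from $y$ contains $\gamma_b$. By (A1), each site is related to a bounded number of bubbles, and each bubble to a bounded number of sites. Every non-rigid segment contains some $\gamma_b$, so the Cauchy--Schwarz inequality gives
\[
\widehat\E M_{\mathrm f}\le\frac1F\sum_{y\sim b}\E\frac{Z[y]\,Z[\gamma_b]}{Z^{3/2}}\le C\sqrt{JJ'} .
\]
With \eqref{eq:jensen}, this yields $J\le C\sqrt{JJ'}+C(g+1)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:deriv}
$\partial_pF\le CFJ$ and $\partial_sF\ge cFJ'$.
\end{lemma}
\begin{proof}
\emph{The derivative in $p$.} Condition on the flags and give each block its own parameter. Then $\partial_p$ is the sum of the derivatives in these parameters. Fix a block $B$ and condition on the states outside it.

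Write $Z=a+X$, where $X$ is the contribution of the paths that meet $B$. By Lemma~\ref{lem:mom}, $\bar X=\E X$ is the value of $X$ when all weights in $B$ are set to one. So $\bar Z=a+\bar X$ does not depend on the parameter $p_B$. We may assume $\bar X>0$. Then
\begin{equation}\label{eq:hell}
\E\sqrt Z=\sqrt{\bar Z}-\frac{1}{2\sqrt{\bar Z}}\,\E\big(\sqrt Z-\sqrt{\bar Z}\big)^2 .
\end{equation}
In each configuration of $B$, we have $X\le C\bar X$ and $|\partial_{p_B}X|\le CX$. Since $x\mapsto x/\sqrt{a+x}$ is increasing,
\[
\big|\sqrt Z-\sqrt{\bar Z}\big|\le C\bar X/\sqrt{\bar Z},\qquad
\big|\partial_{p_B}\sqrt Z\big|\le C\bar X/\sqrt{\bar Z}.
\]
The number of configurations is bounded, and so are the derivatives of their probabilities. Differentiating \eqref{eq:hell} therefore gives
\[
\big|\partial_{p_B}\E\sqrt Z\big|\le C\bar X^2\bar Z^{-3/2}.
\]
With probability at least $c$, all of $B$ is open. In that case $Z\le C\bar Z$ and $\bar X^2\le X^2\le C\sum_{y\in B}Z[y]^2$. So the derivative is at most $C\sum_{y\in B}\E[Z[y]^2Z^{-3/2}]$. Summing over blocks and averaging gives the first bound.

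\emph{The derivative in $s$.} Give each bubble its own parameter. Condition on everything except $r_{z_b}$, and suppose that $b$ is selected and sealed. Exchanging the two branches matches the contributing paths through $z_b$ with those through $z_b'$. Matched paths have the same probability under $\mathbf P$ and the same remaining weights. Hence
\[
Z=a+w(\omega_{z_b}+\omega_{z'_b})=a+w\Big(1+\frac1p+(1-s)\xi\Big),\qquad\xi=\frac{r_{z_b}}p-1,
\]
where $a,w\ge0$ do not depend on $r_{z_b}$, and $Z[\gamma_b]=wr_{z_b}/p$. Let $Z_+$ and $Z_-$ be the values of $Z$ with $z_b$ open and closed. If $w>0$, the contribution of $b$ to the derivative is
\[
-\E\frac{w\xi}{2\sqrt Z}=\frac{(1-p)w}2\big(Z_-^{-1/2}-Z_+^{-1/2}\big)\ge\frac{(1-p)(1-s)}{4p}\,\frac{w^2}{Z_+^{3/2}} .
\]
It follows that
\begin{equation}\label{eq:ds}
\partial_sF\ge c\sum_b\E\big[Z[\gamma_b]^2Z^{-3/2};\ b\text{ selected and sealed}\big].
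\end{equation}

It remains to remove the restriction in \eqref{eq:ds}. Fix $b$. Condition on everything except the states in $B_b$ and the flags of the bubbles whose supports meet $B_b$. Exactly one assignment of these variables makes $b$ selected and sealed with $z_b$ open. It has probability at least $c$.

Pass to this assignment from any other with $Z[\gamma_b]>0$, in which all sites of $\gamma_b$ are necessarily open. Only a bounded number of weights change, and nonzero weights always lie in $[1,2/p]$. A path containing $\gamma_b$ meets $B_b$ only in $\gamma_b$, so $Z[\gamma_b]$ decreases by at most a bounded factor.

A path that is open after the change either avoids the interior of $\gamma_b'$ or contains $\gamma'_b$. In the first case it was open before. In the second, replacing $\gamma'_b$ by $\gamma_b$ gives a path that was open before, and this replacement is injective. So $Z$ increases by at most a bounded factor.

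Thus the value of $Z[\gamma_b]^2Z^{-3/2}$ at the special assignment is at least $c$ times its value at any other. The right side of \eqref{eq:ds} is therefore at least $cFJ'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By Lemmas~\ref{lem:overlap} and~\ref{lem:deriv}, we have $-\partial_sg\ge0$ and
\[
-\partial_pg\le C_0(-\partial_sg+g+1)\qquad\text{on }[p_0,4/5]\times[0,s_0].
\]
Enlarge $C_0$ so that $\varepsilon_D=s_0/C_0$ is at most $\min(1/20,\,1/D-p_0)$. For $p\in[1/D,4/5]$, the function $\psi(s)=1+g(p-s/C_0,s)$ satisfies $\psi'\le\psi$. Hence $\psi(0)\ge e^{-s_0}\psi(s_0)$.

The perturbed $Z$ has mean one, and it is positive only if an open path of length $n$ exists. The Cauchy--Schwarz inequality gives $F(p-\varepsilon_D,s_0)\le\theta_n(p-\varepsilon_D)^{1/2}$. Since $e^{-s_0}/2\ge1/3$,
\[
1+g(p,0)\ge\tfrac13\log\big(1/\theta_n(p-\varepsilon_D)\big).
\]
At $s=0$ the weights are unperturbed, so this is \eqref{eq:compare}.
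\end{proof}

\subsection{Location of the window}
We return to the unperturbed model on a transitive graph. The meeting times of $S$ and $S'$ form a renewal process. Let $q$ be the probability that the walks meet at some time $t\ge1$. The probability $\mathbf P(S_t=S'_t)$ equals $P^{2t}_{u,u}$ for node dropping and $P^{2t-2}_{u,u}/D$ for edge dropping. In both cases it is at most $\rho^{2t-2}/D$. Hence $q=1$ exactly when $G$ is recurrent, and
\begin{equation}\label{eq:q}
q\le\frac1{D(1-\rho^2)}\qquad\text{if }\rho<1 .
\end{equation}

\begin{lemma}\label{lem:rec}
If $G$ is recurrent and $0<p<1$, then $\E\sqrt{Z_n}$ decays exponentially.
\end{lemma}
\begin{proof}
A recurrent vertex-transitive graph has polynomial volume growth~\cite[Section 5]{woess}. Fix $d\ge1$ such that, for $n\ge2$, at most $n^d$ sites are accessible to the walk by time $n$. Put $\eta=1/(8d)$.

We first show that $\E Z_n^{1+\eta}$ grows exponentially. Write $r=r'r''$ as before, with $p<p'<1$. A nonnegative mean-one function of a single mask has the form $f=1+\alpha(r-p)$, with $\alpha$ in a bounded interval. We have
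\[
\|\E[f\mid r']\|_2^2=1+\alpha^2p^2(1-p')/p',\qquad \|f\|_{1+\eta}^2\ge\E f^{1+\eta}\ge1+c_{p,\eta}\,\alpha^2 ,
\]
where $c_{p,\eta}>0$ by strong convexity. So $\|\E[f\mid r']\|_2\le\|f\|_{1+\eta}$ once $p'$ is close to one. This hypercontractive inequality passes to product spaces by Minkowski's inequality. Thus
\[
\|Z_n(p)\|_{1+\eta}^2\ge\E Z_n(p')^2=\mathbf E\,(p')^{-M}.
\]
Since $q=1$, there is $m_0$ such that the walks meet within $m_0$ steps with probability $q_0>p'$. The right side is then at least $(q_0/p')^{\lfloor n/m_0\rfloor}$.

The rest follows the change-of-measure argument of Junk and Lacoin~\cite{jl}. Let $\mathbb Q$ be the law obtained by opening all sites along an independent walk $S$. On $\mathcal F_n$ it has density $Z_n$. For $Y=Z_m(S_m)$,
\[
\E_{\mathbb Q}Y^\eta=\sum_x\E Z_m(x)^{1+\eta}\ge m^{-d\eta}\,\E Z_m^{1+\eta},
\]
which grows exponentially in $m$. Also $Y\le p^{-m}$. If $\mathbb Q(Y\ge e^a)<e^{-\eta a}$ held for all integers $a\ge1$, the left side would be $O(m)$. So we can fix $m$ and $a\ge1$ with $\mathbb Q(Y\ge e^a)\ge e^{-\eta a}$.

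For a large integer $j$, put $T=e^{aj}$ and $n=jm\lceil T^{2\eta}\rceil\le T^{3\eta}$. Let $A$ be the event that the martingale $Z$, started at some accessible site, reaches $T$ by time $n$. Doob's inequality gives $\PP(A)\le n^d/T$.

Under $\mathbb Q$, successive stretches of $m$ steps of $S$ give independent copies of $Y$. A run of $j$ copies that are all at least $e^a$ has probability at least $T^{-\eta}$ and implies $A$. Hence $\mathbb Q(A^c)\le\exp(-T^\eta)$. By the Cauchy--Schwarz inequality,
\[
\sum_x\E\sqrt{Z_n(x)}\le n^{d/2}\,\E\sqrt{Z_n}\le n^{d/2}\big(\sqrt{\PP(A)}+\sqrt{\mathbb Q(A^c)}\big)\le T^{-1/8}+n^{d/2}e^{-T^\eta/2}.
\]
This is less than one for large $j$. The left side is submultiplicative in $n$ and bounds $\E\sqrt{Z_n}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:sharp}, because $Z_L=0$ forces $\mathbf h_u^{(L)}=0$ and $I_L=0$. Part (b) holds by the definition of $\ps$, and part (c) follows from Theorem~\ref{thm:threshold}.

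Let $\pe<p<\pe+\varepsilon_D$. Then $p\in[1/D,4/5]$ and $p-\varepsilon_D<\pe$. By Theorem~\ref{thm:compare} and Lemma~\ref{lem:sharp}, $\E\sqrt{Z_n}$ decays exponentially. Theorem~\ref{thm:threshold} then gives $\liminf\bV_n(p)>0$. Hence $\ps\ge\pe+\varepsilon_D$.

If $G$ is recurrent, the same reasoning with Lemma~\ref{lem:rec} gives $\ps=1$. If $G$ is transient and $q<p<1$, then $\sup_n\E Z_n^2=(1-q)/(1-q/p)$ is finite. So $Z_\infty=\lim Z_n$ is positive with positive probability, and in particular $\pe\le q$. By L\'evy's zero--one law, $Z_\infty>0$ almost surely on survival. The supermartingale \eqref{eq:super} converges, so $\sum_tI_t<\infty$ almost surely and $\V_n(p)\to0$. Thus $\ps\le q<1$, and \eqref{eq:q} completes (d).
\end{proof}

\begin{corollary}\label{cor:op}
Consider oriented site or bond percolation on $\mathbb N\times G$, with arcs $(t,u)\to(t+1,v)$ for $v\in\mathcal N_u$, and let $p_c$ be its critical value. For $p_c<p<p_c+\varepsilon_D$ there is $c>0$ such that, almost surely, the number of open paths of length $n$ from the origin is eventually at most $e^{-cn}$ times its expectation.
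\end{corollary}
\begin{proof}
Here $p_c=\pe$, and the ratio in question is $Z_n$. Apply Markov's inequality and the Borel--Cantelli lemma to the exponential decay of $\E\sqrt{Z_n}$.
\end{proof}

This covers the nearest-neighbor and the uniformly spread-out models on $\mathbb Z^d$ for every $d$, including the dimensions left open in~\cite{lacoin12}.

\section{Consequences for Choosing the Dropout Rate}
The variable $I_L$ depends only on the ball of radius $L$ around the node. If finite regular graphs converge locally to $G$, the average of $\E I_L$ over their nodes therefore converges to $\V_L$. In this sense Theorem~\ref{thm:main} describes large finite graphs.

\paragraph{\textbf{Low-dimensional graphs}}
On cycles and two-dimensional grids, $\ps=1$. Every positive dropout rate below $1-\pe$ stops the loss of feature variance, although the retained fraction may be very small.

\paragraph{\textbf{Tree-like graphs}}
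Random regular graphs converge to the regular tree, where $\rho^2=O(1/D)$. Hence
\[
1/D\le\pe<\ps\le1/D+O(D^{-2}).
\]
The window exists, but it requires keeping about one message per node. This supports the intuition behind critical dropping in~\cite{huang}, although their sampling scheme differs from ours. A conventional rate such as $1/2$ over-smooths once $D$ is large, even though \eqref{eq:dirichlet} keeps the Dirichlet energy positive for features with nonzero mean.

\paragraph{\textbf{Scope}}
Our proofs use regularity of the graph, fresh masks in each layer, and rescaling by $1/p$. They do not cover DropEdge with renormalized degrees. Elementwise dropout with a separate rate for each feature is covered when the weight matrices are diagonal, since each channel is then a separate instance of \eqref{eq:gcn}. It is not covered for general weights. Finally, parts (b) and (c) concern averages over depth, and retained variance is not accuracy: the inputs that dominate a representation need not be close to its node.

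\section{Conclusion}
We determined the large-depth phases of graph convolutions with rescaled node or edge dropping on vertex-transitive graphs. Between extinction and over-smoothing there is always an interval of rates at which feature variance persists, and recurrence of the graph decides whether this interval reaches arbitrarily weak dropout. The comparison inequality behind this result holds on all regular graphs. Extending it to irregular graphs, where paths carry unequal aggregation weights, remains open.

\end{document}
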